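\documentclass[11pt,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title[Estimation for non-diagonalizable SPDEs]{Parameter estimation for non-diagonalizable SPDEs with multiplicative fractional noise of arbitrary covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate the leading coefficient $\theta$ of a parabolic equation whose multiplicative noise is fractional in time, with any Hurst parameter $H\in(0,1)$. The equation need not be diagonalizable, and the spatial covariance is restricted only by a regularity condition. For positive smooth data we show that $N$ modes of the noise carry asymptotically at least the information $\frac{T}{2\theta}\sum_{k\le N}\lambda_k$, where $\lambda_k$ are the eigenvalues of the leading operator. The bound is attained, and it gives consistent and asymptotically normal estimators of maximum likelihood type. For the stochastic heat equation with any nonzero square integrable initial value, we prove that $\theta$ can be found exactly in finite time unless the noise is constant in space and the initial value is an eigenfunction.

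\vskip 0.3 true cm
\noindent {\bf AMS 2020:} Primary 60H15; Secondary 62F12, 60G22 \vskip 0.2 true cm
\noindent {\bf Keywords:} Stochastic PDE, multiplicative fractional noise, observed information, exact estimates, singularity of measures
\end{abstract}
\maketitle

\section{Introduction}

A single trajectory of a parabolic stochastic partial differential equation (SPDE), observed on a finite interval $[0,T]$, often determines the drift coefficient. The spectral method of Huebner, Khasminskii and Rozovskii \cite{HKR,HR} makes this quantitative. Suppose that the drift is $-\theta\Lambda u$, that $\Lambda$ has eigenvalues $\lambda_k$, and that the noise is additive and diagonal in the eigenbasis of $\Lambda$. Then the information in the first $N$ Fourier coefficients is asymptotic to
\begin{equation}\label{eq:L}
L_N=\frac{T}{2\theta}\sum_{k=1}^N\lambda_k .
\end{equation}
For additive noise, the method has been extended to non-commuting operators \cite{LR}, to semilinear equations \cite{PS}, and to fractional noise \cite{CLP,KS}. See \cite{survey} for a survey.

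Less is known for multiplicative noise. Cialenco and Lototsky \cite{CL} studied diagonalizable equations driven by Wiener processes, and Bayesian estimators were considered in \cite{CCG}. Our starting point is the paper of Cialenco \cite{C} on the equation $du=(\cA_0+\theta\cA_1)u\,dt+\mathcal Mu\,dW^H$, where $W^H$ is one fractional Brownian motion and the three operators have common eigenfunctions. Its main theorem concerns the maximum likelihood estimator (MLE) built from the $k$th Fourier coefficient. This estimator is unbiased. It is consistent and asymptotically normal as $T\to\infty$ and, under a condition on the eigenvalues, as $k\to\infty$. The proof rests on the fact that each coefficient is a geometric fractional Brownian motion, which fails for the heat equation as soon as the noise depends on the space variable.

Non-diagonalizable equations with multiplicative noise have been treated by power variations \cite{PT,Chong,LHY} and by local measurements \cite{JR}. In these works the noise is white in time and has a prescribed singularity in space, and the estimators use the resulting small-scale behavior of the solution. We know of no result for a general spatial covariance, even for $H=1/2$.

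We consider the equation
\begin{equation}\label{eq:main}
du(t)=(\cA_0+\theta\cA_1)u(t)\,dt+u(t)\,dW(t),\qquad u(0)=u_0,
\end{equation}
where $\cA_1=-\Lambda$ is the leading operator and $W(t,x)=\sum_i a_i(x)W^H_i(t)$ is a fractional Brownian motion with values in a space of functions. For the heat equation this space is $C^1$, and the covariance is otherwise arbitrary. Its eigenvalues may decay irregularly or arbitrarily fast, and its eigenfunctions need not be related to those of $\Lambda$. We prove three results, each for all $H\in(0,1)$.
\begin{itemize}
\item If the noise has infinite rank and the path is regular in the sense of Definition \ref{def:regular}, the information in $N$ modes of the noise is at least $(1-o(1))L_N$. This gives strong consistency and, after stopping, asymptotic normality with variance $1/L_N$ (Theorem \ref{th:N}). The bound is attained (Example 1).
\item For the heat equation with positive smooth data, almost all paths are regular. Two modes suffice for consistency as $T\to\infty$, and a sequential version of the estimator is exactly unbiased (Theorem \ref{th:T}).
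\item For the heat equation with arbitrary $u_0\ne0$ and $W\not\equiv0$, an exact estimate of $\theta$ exists unless $W$ is constant in space and $u_0$ is an eigenfunction (Theorem \ref{th:exact}). Thus the single geometric fractional Brownian motion of \cite{C} is the only model in this class that is not singular.
\end{itemize}

The construction uses classical tools: the substitution of Doss \cite{Doss} and Sussmann \cite{Sus}, the Hopf--Cole logarithm, the fractional likelihood of Kleptsyna and Le Breton \cite{KLB}, and sequential estimation \cite{LS}. The main difficulty is the lower bound on the information. In coordinates that whiten the noise, the lower order and nonlinear terms need not be small, so they cannot be treated as perturbations. We use instead the Gaussian change of variables formula (see \cite{UZ}), whose Jacobian determinant does not depend on the coordinates.

Our setting has some restrictions. The equation is understood pathwise. This agrees with \cite{C} in the diagonalizable case and with the It\^o equation for $H=1/2$, but otherwise differs in general from the Wick interpretation. Space-time white noise is not covered. Unbounded noise operators, which are allowed in \cite{C}, are covered only one Fourier coefficient at a time. The parameter must multiply the leading operator, and Remark \ref{rem:lower} shows that this cannot be dropped. The whole field $u$ is observed, and the law of $W$ is known.

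Section \ref{sec:prelim} contains the setting and auxiliary results. Section \ref{sec:MLE} treats the estimator of maximum likelihood type, Section \ref{sec:exact} the exact estimates, and Section \ref{sec:examples} the examples.

\section{Preliminary results}\label{sec:prelim}

\subsection{The equation and existence of the solution}
Let $\bH=L^2(G,m)$ be separable, with $m$ a $\sigma$-finite measure, inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $\Lambda\ge0$ be self-adjoint with compact resolvent, eigenvalues $\lambda_1\le\lambda_2\le\dots$ and orthonormal eigenfunctions $\varphi_k$. Put $\bV=D(\Lambda^{1/2})$, and write $\langle\cdot,\cdot\rangle$ for the duality between $\bV'$ and $\bV$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $\theta>0$, $\cA_1=-\Lambda$, and $\cA_0:\bV\to\bH$ is bounded. The initial value $u_0\in\bH$ is deterministic and nonzero, and $\lambda_{2k}\le C\lambda_k$ for large $k$.
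\item[(A2)] $\cX$ is a separable Banach algebra of functions, continuously embedded in $L^\infty(G)$ and containing $1$. For some $\gamma_0>0$ and all $f\in\cX$, $v\in\bV$, $0<r\le1$,
$$\|fv\|_\bV\le C\|f\|_\cX\|v\|_\bV,\qquad \|[e^{-r\Lambda},f]\|_{\bH\to\bH}\le Cr^{\gamma_0}\|f\|_\cX .$$
\item[(A3)] $W$ is a continuous centered Gaussian process in $\cX$, and for $l,l'\in\cX'$,
$$\E\, l(W(t))l'(W(s))=\tfrac12(t^{2H}+s^{2H}-|t-s|^{2H})\,\E\, l(W(1))l'(W(1)).$$
\end{itemize}
The law of $W(1)$ can be any centered Gaussian measure on $\cX$. Elements of $\cX$ act on $\bV'$ by duality.

By the \emph{heat equation} we mean the following case: $G$ is a flat torus or a bounded connected open subset of $\R^d$, $\cA_1=\Delta$ with periodic or zero boundary conditions, $\cA_0=0$, and $\cX=C^1(\overline G)$. Here $\lambda_k\asymp k^{2/d}$, so $L_N\asymp N^{1+2/d}$. The commutator bound holds with $\gamma_0=1/2$. Indeed, for $v_s=e^{s\Delta}v$ and $w_s=e^{s\Delta}w$,
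$$\frac{d}{ds}(fv_s,w_{r-s})=\int_G\nabla f\cdot(v_s\nabla w_{r-s}-w_{r-s}\nabla v_s)\,dx,\qquad \|\nabla v_s\|\le s^{-1/2}\|v\|.$$

Fix $\kappa\in\{0,1\}$ and $\alpha$ with $(H-\frac12)^+<\alpha<\min(H,\frac12)$. Put
$$\sigma^2=\E\,W(1)^2\in\cX,\qquad Z(t)=W(t)-\tfrac\kappa2\sigma^2t^{2H}.$$
By Kolmogorov's criterion, $Z\in C^\alpha([0,T];\cX)$ a.s.

\begin{definition}
The solution of \eqref{eq:main} is $u=e^Zv$, where $v\in L^2(0,T;\bV)$, $\dot v\in L^2(0,T;\bV')$, and
\begin{equation}\label{eq:v}
\dot v=e^{-Z}(\cA_0+\theta\cA_1)e^Zv,\qquad v(0)=u_0 .
\end{equation}
\end{definition}

The choice $\kappa=0$ is the Stratonovich interpretation. The choice $\kappa=1$ gives the It\^o solution if $H=1/2$, and the solution of \cite{C} if $G=\mathbb N$ and the operators are diagonal.

\begin{proposition}\label{prop:exist}
For each $Z\in C([0,T];\cX)$ with $Z(0)=0$ there is a unique solution, and the map $(\theta,Z)\mapsto u\in C([0,T];\bH)$ is continuous. Let $S(t,s)$ be the evolution operator of the equation. If $\|Z\|_{C^\alpha}\le R$ and $t-s\ge0$ is small enough, depending on $R$, then
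\begin{equation}\label{eq:S}
\|S(t,s)-e^{-\theta(t-s)\Lambda}\|\le C(t-s)^\alpha,\qquad \int_s^t\|S(r,s)g\|_\bV\,dr\le C(t-s)^{1/2}\|g\| .
\end{equation}
\end{proposition}

\begin{proof}
Multiplying $v$ by $e^{Z(s)}$, we may replace $Z$ in \eqref{eq:v} by $f=Z(\cdot)-Z(s)$ after time $s$. On a short interval, the operator $e^{-f}\Lambda e^f-\Lambda:\bV\to\bV'$ has norm at most $C\|f\|_\cX$, which is small. The equation is therefore coercive, and Lions' theorem \cite{LM} gives a unique solution, bounded in $C(\bH)\cap L^2(\bV)$ by a multiple of the norm of its initial value $g$. Finitely many such intervals cover $[0,T]$. The energy estimate for the difference of two solutions gives continuity.

The second bound in \eqref{eq:S} follows from the Cauchy--Schwarz inequality. For the first, $w=v-e^{-\theta(\cdot-s)\Lambda}g$ solves $\dot w+\theta\Lambda w=r_1+r_2$, where $\|r_1\|_{\bV'}\le C(t-s)^\alpha\|v\|_\bV$ and $\|r_2\|\le C\|v\|_\bV$. Hence $\|w(t)\|\le C(\|r_1\|_{L^2(\bV')}+\|r_2\|_{L^1(\bH)})\le C(t-s)^\alpha\|g\|$. Finally, $S(t,s)g=e^{f(t)}v(t)$.
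\end{proof}

\subsection{Fractional Brownian motion with drift}
We use two standard representations of a real fractional Brownian motion $\beta$ and of its Cameron--Martin space $\mathcal H_T$ on $[0,T]$.

First \cite{DU}, $\beta(t)=\int_0^tK_H(t,s)\,dB(s)$ for a deterministic kernel $K_H$ and a Wiener process $B$ with the same filtration as $\beta$. Each $y\in\mathcal H_T$ has the form $y(t)=\int_0^tK_H(t,s)Q(s)\,ds$, with norm $\|y\|_T=\|Q\|_{L^2(0,T)}$. The restriction of $Q$ to $[0,t]$ is determined by that of $y$.

Second \cite{PiT}, let $\varrho(\omega)=\Gamma(2H+1)\sin(\pi H)|\omega|^{1-2H}$, and let $\cD$ be the Fourier multiplier with symbol $\varrho^{1/2}$. A two-sided $\beta$ defines a white noise $\mathsf w$ on $L^2(\R)$ by $\int f\,d\beta=\mathsf w(\cD f)$. Accordingly, for $y\in\mathcal H_T$ there is $\check y\in L^2(\R)$ with $\|\check y\|_{L^2}=\|y\|_T$ and $\int f\,dy=(\check y,\cD f)_{L^2}$ for $f\in C_c^\infty(0,T)$. Also, for $F\in L^2(\R)$,
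\begin{equation}\label{eq:CM}
\Big\|\int_0^\cdot F\,ds\Big\|_T^2\le|F|_*^2:=\frac1{2\pi}\int_\R\frac{|\widehat F(\omega)|^2}{\varrho(\omega)}\,d\omega .
\end{equation}
For $F\in C^\alpha([0,T];\R^N)$, extended by zero, we have
\begin{equation}\label{eq:holder}
|F|_*\le C\|F\|_{C^\alpha},\qquad\text{with $C$ independent of $N$.}
\end{equation}
Indeed, $\widehat F$ is bounded, and $\|F(\cdot+\delta)-F\|_{L^2}\le C|\delta|^\alpha\|F\|_{C^\alpha}$ controls the Sobolev norm of order $(H-\frac12)^+<\alpha$.

Let $\ell,p\in C_c^\infty(-c_0,c_0)$ have zero integrals. For $\tau>0$ and $t\in J:=[c_0\tau,T-c_0\tau]$, put
$$\ell_t(s)=\tau^{-H}\ell\big((s-t)/\tau\big),\qquad p_t(s)=\tau^{H-1}p\big((s-t)/\tau\big).$$
Then $\cD\ell_t=\tau^{-1/2}(\cD\ell)((\cdot-t)/\tau)$ and $\cD^{-1}p_t=\tau^{-1/2}(\cD^{-1}p)((\cdot-t)/\tau)$. The functions $\cD\ell$ and $\cD^{-1}p$ have bounded Fourier transforms, so
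\begin{equation}\label{eq:bessel}
\int_J\big[(f,\cD\ell_t)_{L^2}^2+(f,\cD^{-1}p_t)_{L^2}^2\big]\,dt\le C\tau\|f\|^2_{L^2},\qquad f\in L^2(\R).
\end{equation}

\subsection{A Gaussian inequality}
Let $D=\operatorname{diag}(\mu_1,\dots,\mu_N)$ with $\mu_j>0$. For an orthogonal projection $\Pi$ in $\R^N$, define
$$\widetilde\Pi_{jk}=\frac{2\mu_j\mu_k}{\mu_j^2+\mu_k^2}\,\Pi_{jk}.$$
The weights equal $\int_0^\infty2\mu_j\mu_ke^{-(\mu_j^2+\mu_k^2)s}ds$, so they form a positive semidefinite matrix with unit diagonal. By the Schur product theorem, $0\le\widetilde\Pi\le I$. The constants in the next lemma do not depend on $D$.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be a symmetric matrix with $\|\Gamma\|\le C_0$, and let $0\le\eta\le1$. Let $E\subset\R^N$ be closed, and suppose that $g:E\to\R^N$ satisfies
\begin{equation}\label{eq:lip}
|D(g(z')-g(z))-\Gamma D(z'-z)|\le\eta|D(z'-z)|,\qquad z,z'\in E .
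\end{equation}
If $\xi$ is standard Gaussian in $\R^N$ and $\eps_N=1/(4(C_0+1)\sqrt N)$, then
$$\E\,1_E(\xi)\exp\Big(\eps_N\Big[\tr(\Pi\Gamma)-2\eta N-g(\xi)\cdot\widetilde\Pi\xi-\frac{\eps_N}2|g(\xi)|^2\Big]\Big)\le2 .$$
\end{lemma}

\begin{proof}
The map $F(x)=Dg(D^{-1}x)-\Gamma x$ is $\eta$-Lipschitz on $DE$. By Kirszbraun's theorem it extends to $\R^N$ with the same constant, and this extends $g$. Put $\Phi(z)=z+\eps_N\widetilde\Pi g(z)$ and $P=D\widetilde\Pi D^{-1}$. Since $P_{jk}=2\mu_j^2\Pi_{jk}/(\mu_j^2+\mu_k^2)$, we have $P+P^\top=2\Pi$ and $\|P\|_{HS}\le2\sqrt N$.

Now $D\Phi(D^{-1}x)=x+\eps_NP(\Gamma x+F(x))$. The last term has derivative $A=\eps_NP(\Gamma+\nabla F)$, with $\|A\|_{HS}\le1/2$. So $\Phi$ is a bi-Lipschitz bijection of $\R^N$, and almost everywhere
$$\ln\det\nabla\Phi=\ln\det(I+A)\ge\tr A-\tfrac14\ge\eps_N\big(\tr(\Pi\Gamma)-2\eta N\big)-\tfrac14 .$$
The change of variables formula gives
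$$\E\Big[\det\nabla\Phi(\xi)\exp\big(-\eps_N\,\xi\cdot\widetilde\Pi g(\xi)-\tfrac12\eps_N^2|\widetilde\Pi g(\xi)|^2\big)\Big]=1 .$$
The lemma follows, because $\|\widetilde\Pi\|\le1$ and $e^{1/4}<2$.
\end{proof}

\section{Maximum Likelihood Estimator for SPDEs}\label{sec:MLE}

In \cite{C} one takes logarithms of the Fourier coefficients. We take Fourier coefficients of the logarithm, on the following class of paths.

\begin{definition}\label{def:regular}
Let $R\in\mathbb N$. A path $u$ is \emph{$R$-regular} on $[0,T]$ if $u(t)=b(t)u_0$ for some functions $R^{-1}\le b(t)\le R$ such that, for $s,t\in[0,T]$ and $0<r\le1$:
\begin{enumerate}
\item[(i)] $\|b(t)-b(s)\|_\infty\le R|t-s|^\alpha$ and $\|[e^{-r\Lambda},b(t)]\|\le Rr^{1/R}$;
\item[(ii)] $u$ and $u^*:=u_0/b$ have norm at most $R$ in $C^\alpha([0,T];\bV)$;
\item[(iii)] $|\cA_0u(t)|\le R|u(t)|$ a.e.\ on $G$.
\end{enumerate}
The path is \emph{regular} if it is $R$-regular for some $R$. We denote this event by $\Omega_T$.
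\end{definition}

The $R$-regular paths form a closed subset of $C([0,T];\bH)$. To see this, take weak-$*$ limits of $b(t)$ in $L^\infty$ and weak limits in $\bV$, and note that $b(t)$ converges in measure $\pi:=u_0^2m$. In particular,
$$\zeta_R=\inf\{t:\ u\text{ is not $R$-regular on }[0,t]\}$$
is a stopping time for the usual augmentation of the filtration of $W$.

Write $(\cdot,\cdot)_\pi$ for the inner product of $L^2(\pi)$. For a regular path put $h=\ln b$, and for $f\in\cX$ define the observable processes
\begin{align*}
X_f(t)&=\big(h(t)+\tfrac\kappa2\sigma^2t^{2H},f\big)_\pi-\int_0^t(\cA_0u,fu^*)\,ds,\\
Y_f(t)&=\int_0^t\langle\cA_1u,fu^*\rangle\,ds .
\end{align*}

\begin{lemma}\label{lem:log}
For every regular solution and every $f\in\cX$, we have $X_f=\theta Y_f+(W,f)_\pi$.
\end{lemma}

\begin{proof}
Write $v=u_0e^k$ with $k=h-Z$ bounded. Taylor's formula gives
$$\big(v(t)-v(s),fu_0e^{-k(s)}\big)=\big(k(t)-k(s),f\big)_\pi+O\big(\|v(t)-v(s)\|^2\big).$$
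Sum this over a partition. The path $v$ is continuous in $\bV$ and has bounded variation in $\bV'$. Since $\|\cdot\|^2\le\|\cdot\|_\bV\|\cdot\|_{\bV'}$, the sum of the remainders tends to zero with the mesh. Since $u_0e^{-k}=e^Zu^*$ is continuous in $\bV$, we obtain
$$(k(t),f)_\pi=\int_0^t\langle\dot v,fe^Zu^*\rangle\,ds=\int_0^t\langle(\cA_0+\theta\cA_1)u,fu^*\rangle\,ds.\qedhere$$
\end{proof}

Let $\mu_1^2\ge\mu_2^2\ge\dots$ be the positive eigenvalues of the covariance operator of $u_0W(1)$ in $\bH$, with $\mu_j>0$ and orthonormal eigenvectors $\psi_j$. We call their number the \emph{rank} of the noise. The processes $\beta_j=(u_0W,\psi_j)/\mu_j$ are independent standard fractional Brownian motions. The functions
$$e_j=\mu_j^{-1}\,\E[\beta_j(1)W(1)]\in\cX$$
satisfy $u_0e_j=\psi_j$, and $W-\sum_{j\le N}\mu_j\beta_je_j$ is independent of $\beta_1,\dots,\beta_N$. Hence the Wiener processes $B_j$ associated with the $\beta_j$ are independent Wiener processes in the filtration of $W$.

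Put $x_j=X_{e_j}/\mu_j$ and $y_j=Y_{e_j}/\mu_j$. By Lemma \ref{lem:log},
\begin{equation}\label{eq:xy}
x_j=\theta y_j+\beta_j .
\end{equation}
By (ii) and \eqref{eq:holder}, $y_j\in\mathcal H_T$. Let $Q_j$ be the corresponding adapted process in $L^2(0,T)$, and let $\widetilde x_j=B_j+\theta\int_0^\cdot Q_j\,ds$. The process $\widetilde x_j$ is observable: $B_j(t)$ is a limit, a.s.\ and in $L^2$, of linear combinations of values of $\beta_j$, and the same combinations of values of $x_j$ converge to $\widetilde x_j(t)$. Define
\begin{equation}\label{eq:MLE}
\widehat\theta_{N,T}=\frac{U_{N,T}}{I_{N,T}},\qquad U_{N,T}=\sum_{j\le N}\int_0^TQ_j\,d\widetilde x_j,\qquad I_{N,T}=\sum_{j\le N}\|y_j\|_T^2,
\end{equation}
with $\widehat\theta_{N,T}=0$ if $I_{N,T}=0$. The stochastic integrals are defined on $\Omega_T$ by stopping at $\zeta_R$.

These integrals have versions that are Borel functions of the path and do not depend on $\theta$. Indeed, by \eqref{eq:holder} with a slightly smaller exponent, $Q_j1_{[0,\zeta_R]}$ ranges over a fixed compact subset of $L^2(0,T)$. Replace it, on each interval of a grid, by its mean over the preceding interval. The error in $L^2$ tends to zero uniformly, so the resulting sums converge a.s.\ along one deterministic sequence of grids, for all $\theta$ and $R$.

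The estimator maximizes the Girsanov exponent $\theta U_{N,T}-\theta^2I_{N,T}/2$ of \eqref{eq:xy}. In general this is a partial likelihood, because $y_j$ depends on the whole field. If $G$ is a single point, then $u$ is a geometric fractional Brownian motion and \eqref{eq:MLE} is the MLE of \cite{C}. We have
\begin{equation}\label{eq:error}
\widehat\theta_{N,T}-\theta=\frac{M_{N,T}}{I_{N,T}},\qquad M_{N,t}=\sum_{j\le N}\int_0^tQ_j\,dB_j,\qquad\langle M_N\rangle_t=I_{N,t}.
\end{equation}
We also use the observable stopping times $T_{N,c}=\inf\{t:U_{N,t}\ge c\}$ for $c>0$.

\begin{theorem}\label{th:N}
Assume that the noise has infinite rank. Let $H\in(0,1)$ and $T>0$, and let $L_N$ be given by \eqref{eq:L}.
\begin{enumerate}
\item Almost surely on $\Omega_T$, $\ \liminf_{N\to\infty}I_{N,T}/L_N\ge1$.
\item Almost surely on $\Omega_T$, $\ \limsup_{N\to\infty}\sqrt{L_N/(2\ln N)}\,|\widehat\theta_{N,T}-\theta|\le1$. In particular, $\widehat\theta_{N,T}\to\theta$. Moreover, for $x>0$,
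$$\limsup_{N\to\infty}\PP\big(\Omega_T,\ \sqrt{L_N}\,|\widehat\theta_{N,T}-\theta|\ge x\big)\le2e^{-x^2/2}.$$
\item Let $c_N=\frac T2\sum_{k\le N}\lambda_k$. If $\PP(\Omega_T)=1$, then $\sqrt{L_N}\,(\widehat\theta_{N,T\wedge T_{N,c_N}}-\theta)$ converges in distribution to $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

We say that the heat equation has \emph{positive smooth data} if $G$ is a torus or has smooth boundary, (A3) holds in $C^2(\overline G)$, $u_0\in C^2(\overline G)$, and $C^{-1}\varphi_1\le u_0\le C\varphi_1$, where $\varphi_1>0$.

\begin{theorem}\label{th:T}
For the heat equation with positive smooth data, $\PP(\Omega_T)=1$ for all $T$. If the noise has rank at least $N\ge2$, then the following hold.
\begin{enumerate}
\item For every $c>0$, $T_{N,c}<\infty$ a.s. The estimator $\widehat\theta_{N,T_{N,c}}-1/c$ is unbiased and has variance $\theta/c+2/c^2$. Its error, multiplied by $\sqrt{c/\theta}$, converges in distribution to $\mathcal N(0,1)$ as $c\to\infty$.
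\item As $T\to\infty$, $\widehat\theta_{N,T}\to\theta$ a.s., and $\widehat\theta_{N,T}-\theta=O_\PP(T^{-\nu/2})$. Here $\nu=1$ if $H\le1/2$ or $\kappa\sigma^2$ is constant, and $\nu=1/(2H)$ otherwise.
\end{enumerate}
\end{theorem}

The large time bound is smaller than the rate $T^{H-1}$ of \cite{C} when $H>1/2$, and larger when $H<1/2$.

The proof of Theorem \ref{th:N} needs the response of $Y_e$ to a change of the noise over a short time.

\begin{lemma}\label{lem:response}
Let $Z,Z'$ have $C^\alpha$ norms at most $R$, and let the corresponding solutions $u,u'$, with the same $\theta$, be $R$-regular. Suppose that $f=Z'-Z$ belongs to $C^1([0,T];\cX)$ and vanishes on $[0,s_0]$. Then, for small $\delta$, for $t\in[s_0,s_0+\delta]\cap[0,T]$ and for $e\in\cX$,
$$\theta(Y_e'-Y_e)(t)=\Big(\int_{s_0}^t(e^{-\theta(t-s)\Lambda}-I)u_0\dot f(s)\,ds+\mathcal E(t),\ u_0e\Big),$$
where $\mathcal E(t)\in\bH$ does not depend on $e$, and
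$$\|\mathcal E(t)\|\le C\delta^{\alpha\wedge(1/R)}F,\qquad F=\int_{s_0}^t\|u_0\dot f\|\,ds.$$
The constant $C$ and the admissible range of $\delta$ do not depend on $Z$, $Z'$ or $s_0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:log}, $\theta Y_e(t)$ is the inner product of $u_0e$ with
$$u_0(h(t)-Z(t))-\int_0^tb^{-1}\cA_0u\,ds.$$
The function $e^{-Z}u'$ solves \eqref{eq:v} with the additional term $\dot fe^{-Z}u'$. So $w=u'-u$ vanishes on $[0,s_0]$, and
$$w(t)=\int_{s_0}^tS(t,s)\,b'(s)u_0\dot f(s)\,ds .$$
By \eqref{eq:S}, $\|w(t)\|\le CF$ and $\int_{s_0}^t\|w\|_\bV\,ds\le C\delta^{1/2}F$.

Put $b_0=b(s_0)$. On $\{u_0\ne0\}$, both $b(s)$ and $b'(s)$ are within $R\delta^\alpha$ of $b_0$. Since $w=(b'-b)u_0$, the mean value theorem gives $|u_0(h'-h)-b_0^{-1}w|\le C\delta^\alpha|w|$ on $G$. Now use \eqref{eq:S} and the commutator bound for $b_0$ to get
$$\Big\|u_0(h'-h)(t)-\int_{s_0}^te^{-\theta(t-s)\Lambda}u_0\dot f(s)\,ds\Big\|\le C\delta^{\alpha\wedge(1/R)}F .$$
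Finally, with $\cA_0u/u=0$ where $u=0$,
$$\frac{\cA_0u'}{b'}-\frac{\cA_0u}{b}=\frac1{b'}\Big(\cA_0w-\frac{\cA_0u}{u}\,w\Big).$$
By (iii) this has norm at most $C\|w\|_\bV$, so its time integral is $O(\delta^{1/2}F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:N}]
For (1), we show that the $y_j$ are strongly correlated with a Gaussian vector of known size, and then apply the Cauchy--Schwarz inequality. Fix $R$, and let $\mathcal G$ be the event that $\|Z\|_{C^\alpha}\le R$ and $u$ is $R$-regular. It suffices to work on $\mathcal G$. Fix $\eps>0$ with $1/\eps\in\mathbb N$, and put $\tau=1/\lambda_N$. Constants may depend on $R$ and $\eps$, but not on $N$. We may extend $W$ to negative times, so that each $\beta_j$ defines a white noise $\mathsf w_j$.

\emph{Step 1: directions in space.} Let $\Psi:\R^N\to\bH$ be the isometry $\Psi z=\sum_jz_j\psi_j$. Choose successively orthonormal vectors $f_N,f_{N-1},\dots,f_1\in\R^N$ with $\Psi f_k\perp\varphi_1,\dots,\varphi_{k-1}$. This is possible because each $f_k$ is subject to $N-1$ linear constraints. For $a=1,\dots,1/\eps$, put $s_a=a\eps$. Let $\Pi_a$ be the orthogonal projection onto the span of the $f_k$ with $s_a\le\tau\lambda_k<s_a+\eps$, and let $n_a$ be its rank. Then
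\begin{equation}\label{eq:V}
V_N:=\sum_a\frac{n_as_a}{2\theta}\ \ge\ \frac{\tau L_N}{T}-\frac{\eps N}{2\theta}.
\end{equation}

\emph{Step 2: test functions in time.} For each $a$, choose $\ell^a,p^a\in C_c^\infty(\R)$ with zero integrals and $|p^a|_*=1$, such that $\mathsf k_a(r)=\int\ell^a(r+s)p^a(s)\,ds$ satisfies
\begin{equation}\label{eq:k}
\sup_{r\ge0}|\mathsf k_a(r)-s_ae^{-\theta s_ar}|\le\theta\eps,\qquad\int_\R\mathsf k_a^2\,dr\le\frac{s_a}{2\theta}+\eps .
\end{equation}
To obtain $\ell^a$, approximate $s_ae^{-\theta s_ar}1_{r\ge0}$ in $L^2(\R)$ and uniformly on $[0,\infty)$, and subtract a very flat bump with the same integral. Take for $p^a$ the difference of a narrow and a wide mollifier. Then multiply $\ell^a$ and $p^a$ by reciprocal constants. Fix $c_0$ so that all supports lie in $(-c_0,c_0)$.

The functions $\gamma_a(\lambda)=\int_0^\infty\mathsf k_a(r)\lambda e^{-\theta\lambda r}dr$ are bounded on $[0,\infty)$ by a constant $C_0$. For $\lambda\ge s_a$,
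$$\gamma_a(\lambda)\ge\frac{s_a\lambda}{\theta(s_a+\lambda)}-\eps\ge\frac{s_a}{2\theta}-\eps.$$
By the choice of the $f_k$, the symmetric matrices $\Gamma_a=\Psi^*\gamma_a(\tau\Lambda)\Psi$ therefore satisfy
\begin{equation}\label{eq:trace}
\sum_a\tr(\Pi_a\Gamma_a)\ge V_N-\eps N .
\end{equation}

\emph{Step 3: a lower bound for the correlation.} For $t\in J$ and $j\le N$, put
$$\xi_j^a(t)=\mathsf w_j(\cD^{-1}p_t^a),\qquad g_j^a(t)=-\int\ell_t^a\,dy_j .$$
Fix $a$ and $t$, and omit them from $\xi$ and $g$. The vector $\xi$ is standard Gaussian, and $\E\,\xi_j\beta_j(s)=\int_0^sp_t^a$. Hence
$$W(s)=W^\perp(s)+\Big(\int_0^sp_t^a\Big)\sum_{j\le N}\mu_j\xi_je_j,$$
with $W^\perp$ independent of $\xi$. Given $W^\perp$, the event $\mathcal G$ has the form $\{\xi\in E\}$ with $E$ closed, and $g$ is a function of $\xi\in E$.

For two points $z,z'\in E$, apply Lemma \ref{lem:response} with $s_0=t-c_0\tau$, $\delta=2c_0\tau$ and $u_0\dot f=p_t^a\,\Psi D(z'-z)$. We have $\mu_jg_j=\int\dot\ell_t^a\,Y_{e_j}\,ds$, and for each $\lambda\ge0$ integration by parts gives
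\begin{align*}
&\frac1\theta\int\dot\ell_t^a(s)\int_{s_0}^s(e^{-\theta(s-s')\lambda}-1)p_t^a(s')\,ds'\,ds\\
&\qquad=\iint_{s'<s}\ell_t^a(s)p_t^a(s')\lambda e^{-\theta(s-s')\lambda}\,ds'\,ds=\gamma_a(\tau\lambda).
\end{align*}
The product $\|\dot\ell_t^a\|_{L^1}\|p_t^a\|_{L^1}$ does not depend on $\tau$. So \eqref{eq:lip} holds for large $N$, with $\Gamma=\Gamma_a$ and $\eta=\eta_N=C\tau^{\alpha\wedge(1/R)}\to0$.

By Lemma \ref{lem:gauss}, $\E\,1_{\mathcal G}\exp(\eps_N\Theta_t)\le2$, where
$$\Theta_t=\tr(\Pi_a\Gamma_a)-2\eta_NN-g^a(t)\cdot\widetilde\Pi_a\xi^a(t)-\tfrac12\eps_N|g^a(t)|^2 .$$
By Jensen's inequality, the same bound holds for the mean of $\Theta_t$ over $t\in J$. So the probability that $\mathcal G$ occurs and this mean exceeds $N^{3/4}$ is at most $2\exp(-N^{1/4}/C)$, which is summable. By \eqref{eq:bessel}, $\int_J|g^a|^2dt\le C\tau I_{N,T}$. Summing over $a$ and using \eqref{eq:trace} and the Borel--Cantelli lemma, we find that, a.s.\ on $\mathcal G$,
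\begin{equation}\label{eq:lower}
\mathcal S_N:=\frac1{|J|}\sum_a\int_Jg^a(t)\cdot\widetilde\Pi_a\xi^a(t)\,dt\ \ge\ V_N-\eps N-o(N)-C\eps_N\tau I_{N,T}.
\end{equation}

\emph{Step 4: an upper bound for the correlation.} Define operators on $L^2(\R)$ by
$$\mathcal K_af=\int_J(f,\cD^{-1}p_t^a)_{L^2}\,\cD\ell_t^a\,dt.$$
By \eqref{eq:bessel}, $\|\mathcal K_a\|\le C\tau$. Let $\mathsf c_1$ and $\mathsf c_2$ be the autocorrelation functions of $\cD\ell^a$ and $\cD^{-1}p^a$. Their Fourier transforms $\varrho|\widehat{\ell^a}|^2$ and $|\widehat{p^a}|^2/\varrho$ are square integrable. So $\mathsf c_1\mathsf c_2$ is integrable, and $\int\mathsf c_1\mathsf c_2=\int\mathsf k_a^2$ by Parseval's identity. The factor $\varrho$ cancels here, which is why the final bound does not depend on $H$. Dominated convergence gives
$$\|\mathcal K_a\|_{HS}^2=\int_J\int_J(\mathsf c_1\mathsf c_2)\big((t-t')/\tau\big)\,dt\,dt'=T\tau\Big(\int\mathsf k_a^2\,dr+o(1)\Big).$$

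Let $\Xi\in L^2(\R)^N$ be the Gaussian vector with components $\Xi_j=\sum_{a,k}(\widetilde\Pi_a)_{jk}\mathcal K_a\mathsf w_k$. The weights that define $\widetilde\Pi_a$ are at most one and do not depend on $a$, and the $\Pi_a$ are mutually orthogonal. Therefore, by \eqref{eq:k},
$$\E\|\Xi\|^2\le\sum_{j,k}\Big\|\sum_a(\Pi_a)_{jk}\mathcal K_a\Big\|_{HS}^2=\sum_an_a\|\mathcal K_a\|_{HS}^2\le T\tau\big(V_N+\eps N+o(N)\big).$$
The operator $\sum_a\widetilde\Pi_a\otimes\mathcal K_a$ has norm at most $C\tau$. By Gaussian concentration, $\|\Xi\|\le\E\|\Xi\|+\tau N^{1/4}$ for all large $N$, a.s. Thus $\|\Xi\|^2\le T\tau(V_N+\eps N+o(N))$ a.s. Since $|J|\,\mathcal S_N=-\sum_j(\check y_j,\Xi_j)_{L^2}$, we get
$$\mathcal S_N\le\frac{\sqrt{I_{N,T}}\,\|\Xi\|}{|J|}\le\frac{T}{2|J|}\Big(\frac{\tau I_{N,T}}T+V_N+\eps N+o(N)\Big).$$

Compare this with \eqref{eq:lower}. As $|J|\to T$ and $\eps_N\to0$, we obtain from \eqref{eq:V} that
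$$(1+o(1))\frac{\tau I_{N,T}}{T}\ge V_N-3\eps N-o(N)\ge\frac{\tau L_N}T-\Big(3+\frac1{2\theta}\Big)\eps N-o(N).$$
By (A1), $\liminf\tau L_N/N>0$. Letting $\eps\to0$ proves (1).

\emph{Step 5: proof of (2) and (3).} The processes $\exp(\pm zM_{N,t}-z^2I_{N,t}/2)$, stopped at $\zeta_R$, are supermartingales. Hence, for $z,L>0$,
\begin{equation}\label{eq:tail}
\PP\big(\Omega_T,\ |\widehat\theta_{N,T}-\theta|\ge z,\ I_{N,T}\ge L\big)\le2e^{-z^2L/2}.
\end{equation}
Take $L=(1-\eps)L_N$. Assertion (2) follows from (1) and the Borel--Cantelli lemma.

For (3), the Dambis--Dubins--Schwarz theorem gives $M_{N,t}=\mathsf B(I_{N,t})$ for a Wiener process $\mathsf B$, which depends on $N$. Let $\mathsf T_c$ be the first time at which $\theta r+\mathsf B(r)=c$. The information at time $T\wedge T_{N,c_N}$ is $I'=I_{N,T}\wedge\mathsf T_{c_N}$. Since $c_N=\theta L_N$, we have $\mathsf T_{c_N}/L_N\to1$ in probability, and then $I'/L_N\to1$ by (1). So $\sqrt{L_N}\,\mathsf B(I')/I'$ converges in distribution to $\mathcal N(0,1)$.
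\end{proof}

\begin{proof}[Proof of Theorem \ref{th:T}]
\emph{Step 1: regularity.} Equation \eqref{eq:v} reads
$$\dot v=\theta\big(\Delta v+2\nabla Z\cdot\nabla v+(\Delta Z+|\nabla Z|^2)v\big),$$
and its coefficients are bounded. By the parabolic $L^p$ estimate and embedding \cite[Theorem IV.9.1 and Lemma II.3.3]{LSU}, $\dot v$ and $\nabla^2v$ belong to every $L^p$ with $p<\infty$, and $v$ and $\nabla v$ are H\"older continuous of order $\alpha$ in $t$ and $2\alpha$ in $x$.

If $A$ and then $A'$ are large, $e^{-A't}(\varphi_1+A\varphi_1^2)$ is a subsolution. Close to the boundary the term $2\theta A|\nabla\varphi_1|^2$ dominates, by Hopf's lemma, and elsewhere $\varphi_1$ is bounded below. The maximum principle gives $u\ge C^{-1}\varphi_1$.

Thus $b=u/u_0$ is bounded above and below, and is H\"older continuous of order $\alpha$ in $t$ and $2\alpha$ in $x$. Mollifying $b$ at scale $\sqrt r$ and using (A2) gives $\|[e^{r\Delta},b(t)]\|\le Cr^\alpha$. Condition (ii) follows from $\nabla u^*=2b^{-1}\nabla u_0-b^{-2}\nabla u$. So $\PP(\Omega_T)=1$.

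\emph{Step 2: the oscillation of $h$.} We may assume that $\|u_0\|=1$ and, since $I_{N,T}$ increases in $T$, that $T$ is an integer. On $[n,n+1]$ with $n\ge1$, put $f=W-W(n)$ and $w=e^{-f}u$. Then
$$\tfrac12\tfrac{d}{dt}\|w\|^2=-\theta\|\nabla w\|^2+\theta\|w\nabla f\|^2-\kappa Ht^{2H-1}\|\sigma w\|^2\le\theta\|\nabla f\|_\infty^2\|w\|^2 .$$
On $[0,1]$ the same bound holds with $f=Z$. Since $W$ has stationary increments, Fernique's theorem gives $\E\ln^+\|u(T)\|\le CT$.

By Jensen's inequality, $(h(T),1)_\pi\le\ln\|u(T)\|$. We also have Picone's identity
$$\langle\Delta u,u^*\rangle=\int|\nabla h|^2d\pi-\|\nabla u_0\|^2.$$
So Lemma \ref{lem:log} with $f=1$ gives $\E\int_0^T\!\int|\nabla h|^2\,d\pi\,dt\le C(T+\kappa T^{2H})$. If $\sigma^2$ is constant, $\nabla h$ does not depend on $\kappa$, and we can take $\kappa=0$ in this bound.

Since $h\varphi_1\in\bV$, the ground state representation gives
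$$\int\varphi_1^2|\nabla h|^2dx=\|\nabla(h\varphi_1)\|^2-\lambda_1\|h\varphi_1\|^2\ge(\lambda_2-\lambda_1)\min_{c\in\R}\|(h-c)\varphi_1\|^2 .$$
As $u_0$ is comparable to $\varphi_1$, we conclude that
\begin{equation}\label{eq:osc}
\frac1T\,\E\int_0^T\Var_\pi h(t)\,dt\le CT^{2H(1-\nu)} .
\end{equation}

\emph{Step 3: growth of the information.} Since $N\ge2$, there is a unit vector $z$ such that $f=\sum_{j\le N}z_je_j/\mu_j$ satisfies $(f,1)_\pi=0$. Then $\|Y_f\|_T^2\le I_{N,T}$ and $(h,f)_\pi^2\le C\Var_\pi h$. Take $\ell$ as in \eqref{eq:bessel} with $\|\cD\ell\|_{L^2}=1$. By Lemma \ref{lem:log},
$$\int\dot\ell_t\,(Z,f)_\pi\,ds=\int\dot\ell_t\,(h,f)_\pi\,ds+\theta\int\ell_t\,dY_f .$$

We compare the mean squares of the three terms over $t\in J$. The left side is Gaussian with variance one, so its modulus is below $\delta$ with probability at most $\delta$. By Markov's inequality, its mean square is at least $\delta^2/2$ with probability at least $1-2\delta$.

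Take $\tau=AT^{1-\nu}$ and $T$ large. By \eqref{eq:osc} and Young's inequality, the first term on the right has expected mean square at most $CA^{-2H}$. For large $A=A(\delta)$, its mean square is thus at most $\delta^2/8$ with probability at least $1-\delta$. By \eqref{eq:bessel}, the last term has mean square at most $C\tau I_{N,T}/T$.

It follows that $I_{N,T}\ge\delta^2T^\nu/(CA)$ with probability at least $1-3\delta$. So $T^\nu/I_{N,T}=O_\PP(1)$, and $I_{N,T}\uparrow\infty$ a.s. Assertion (2) now follows from \eqref{eq:error}, the law of large numbers for martingales, and \eqref{eq:tail}.

\emph{Step 4: the sequential estimator.} Since $I_{N,\infty}=\infty$, the time $T_{N,c}$ is finite. With $\mathsf T_c$ as in the preceding proof, $\widehat\theta_{N,T_{N,c}}=c/\mathsf T_c$. The inverse Gaussian variable $\mathsf T_c$ satisfies $\E e^{-z\mathsf T_c}=\exp(c\theta-c\sqrt{\theta^2+2z})$. Integrating against $dz$ and $z\,dz$ gives the classical formulas
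$$\E\,\mathsf T_c^{-1}=\frac\theta c+\frac1{c^2},\qquad\E\,\mathsf T_c^{-2}=\frac{\theta^2}{c^2}+\frac{3\theta}{c^3}+\frac3{c^4}.$$
These give the mean and the variance. Asymptotic normality follows from $c/\mathsf T_c-\theta=\mathsf B(\mathsf T_c)/\mathsf T_c$ and $\mathsf T_c/c\to1/\theta$.
\end{proof}

\section{Exact Estimates}\label{sec:exact}

An \emph{exact estimate} is a Borel function $\theta^*$ on $C([0,T];\bH)$ such that $\theta^*(u)=\theta$ a.s., for every $\theta>0$. If one exists, the laws of $u$ for different values of $\theta$ are mutually singular. In this section $u_0$ may be rough and may change sign.

\begin{theorem}\label{th:exact}
Let $H\in(0,1)$ and $T>0$.
\begin{enumerate}
\item If $\cA_0$ is multiplication by a function $\rho\in\cX$ and the noise has infinite rank, then an exact estimate exists.
\item For the heat equation with $W\not\equiv0$, an exact estimate exists unless $W$ is constant in space and $u_0$ is an eigenfunction of $\Delta$. In that exceptional case, the laws of $u$ for all $\theta>0$ are equivalent.
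\end{enumerate}
\end{theorem}

\begin{proof}
The regular paths form a Borel set, so we may define $\theta^*$ separately in three cases.

\medskip\noindent{\bf Case 1. The path is not regular.}
We claim that a path $u$ is regular if it solves the equation for both $(\theta,Z)$ and $(\theta',Z')$, where $\theta\ne\theta'$ and $Z,Z'\in C^\alpha([0,T];\cX)$.

Adding $\rho t$ to $Z$ and $Z'$, we may assume that $\cA_0=0$. Put $v=e^{-Z}u$, $v'=e^{-Z'}u$, $F=Z-Z'$ and $w=e^{cF}v$, where $c=\theta/(\theta-\theta')$. The function $\chi(z)=(e^{cz}-1)/(e^z-1)$ is analytic near zero, with $\chi(0)=c$. Write $\delta$ for the increment from $s$ to a nearby time $t$. From $v'=e^Fv$ we get $(e^{\delta F}-1)v(t)=e^{-F(s)}\delta v'-\delta v$. Hence
$$\delta w=e^{cF(s)}\big[\chi(\delta F)\big(e^{-F(s)}\delta v'-\delta v\big)+\delta v\big].$$
So $w$ is absolutely continuous in $\bV'$, and
$$\dot w=e^{cF-Z}\big(c(\theta'-\theta)+\theta\big)\cA_1u=0.$$
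Therefore $u=u_0e^{Z-cF}$. Since $u(t)\in\bV$ for a.e.\ $t$, we have $u_0\in\bV$, and $u$ is regular by (A2). This proves the claim.

Choose a $\sigma$-compact subset of $C([0,T];\cX)$ that consists of $C^\alpha$ paths starting at zero and carries the law of $Z$. Let $\mathcal U_r$ be the set of solutions with $Z$ in this subset and $\theta\le r$. It is $\sigma$-compact by Proposition \ref{prop:exist}. By the claim, the Borel function $\inf\{r\in\mathbb Q_+:u\in\mathcal U_r\}$ equals $\theta$ a.s.\ outside $\Omega_T$.

\medskip\noindent{\bf Case 2. The path is regular and the rank is infinite.}
By Theorem \ref{th:N}, we can take $\theta^*=\lim_N\widehat\theta_{N,T}$. This completes the proof of (1).

\medskip\noindent{\bf Case 3. The path is regular and the rank $n$ is finite.}
Consider the heat equation, and let $K=\operatorname{span}(e_1,\dots,e_n)\subset\cX$. If $f\in\cX$ is orthogonal to $K$ in $L^2(\pi)$, then $(W,f)_\pi=0$, and Lemma \ref{lem:log} gives
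\begin{equation}\label{eq:closed}
\theta=X_f(t)/Y_f(t)\qquad\text{whenever }Y_f(t)\ne0 .
\end{equation}
We use the first pair $(f,t)$ with $Y_f(t)\ne0$ in a countable dense family. Let $\Omega'\subset\Omega_T$ be the event that there is no such pair. We assume that $\PP(\Omega')>0$ for some $\theta$, and show that the exceptional case holds.

Since $\cX$ is dense in $L^2(\pi)$, on $\Omega'$ we have $h-Z=\theta\mathsf y$ in $L^2(\pi)$, where $\mathsf y=\sum_j\mu_jy_je_j\in C^1([0,T];K)$. Substituting $v=u_0e^{\theta\mathsf y}$ into \eqref{eq:v} gives
\begin{equation}\label{eq:eigen}
\Delta u(t)=\dot{\mathsf y}(t)u(t)\quad\text{in }\bV',\qquad0\le t\le T .
\end{equation}
In particular, $u_0\in\bV$ solves a Schr\"odinger equation with a bounded potential. By unique continuation \cite{JK}, a nonzero solution of such an equation on a connected open set cannot vanish on a nonempty open subset. So continuous functions that agree $\pi$-a.e.\ agree everywhere, and $W(t)\in K$ a.s.

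Put $w=u_0\exp(-\kappa\sigma^2T^{2H}/2)$. On $\Omega'$ we have $u(T)=we^k$ with $k=\sum_j\mu_jx_j(T)e_j$, and \eqref{eq:eigen} shows that
\begin{equation}\label{eq:poly}
e^{-k}\Delta(we^k)=\Delta w+\big[\nabla k\cdot\nabla w+\operatorname{div}(w\nabla k)\big]+|\nabla k|^2w\ \in\ wK .
\end{equation}
The drifts $\theta Q_j1_{[0,\zeta_R]}$ are bounded in $L^2(0,T)$. By Girsanov's theorem, the law of $(x_j(T))_{j\le n}$, restricted to $\Omega_T$, is absolutely continuous. Hence \eqref{eq:poly} holds for a set of $k\in K$ of positive Lebesgue measure. It states that a polynomial map from $K$ to $\bV'/wK$ vanishes. So it holds for all $k\in K$, and for each homogeneous term separately.

The quadratic term shows that
\begin{equation}\label{eq:grad}
|\nabla k|^2\in K\qquad\text{for all }k\in K.
\end{equation}
The linear term equals $wk'$ for some $k'\in K$. Testing it against $we^{sk}$, $s\in\R$, gives
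$$-s\int|\nabla k|^2w^2e^{sk}dx=\int k'w^2e^{sk}dx .$$
So the mean of $|\nabla k|^2$ under the probability measure proportional to $w^2e^{sk}dx$ is $O(1/|s|)$. As $s\to+\infty$ or $s\to-\infty$, these measures concentrate near the maximum or minimum points of $k$ in $\overline G$. Therefore every $k\in K$ has a maximum point and a minimum point at which $\nabla k=0$.

By \eqref{eq:grad}, $\dot k=|\nabla k|^2$ is an ordinary differential equation in $K$. Along a solution, $\max k$ is locally Lipschitz. At almost every time its derivative equals the value of $|\nabla k|^2$ at any maximum point, and so it is zero. The same holds for $\min k$. Thus the solution is bounded, global and pointwise nondecreasing, and it converges to an equilibrium. This equilibrium is a constant function because $G$ is connected. Since $\max k-\min k$ is conserved, the initial value is constant too.

So $K$ consists of constants. Then $W$ is constant in space, and $u_0$ is an eigenfunction by \eqref{eq:eigen}.

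\medskip
Finally, in the exceptional case we have $W=\mu\beta$ with $\mu\ne0$, and $u(t)=u_0\exp(-\theta\lambda t+Z(t))$ for an eigenvalue $\lambda$. The function $t\mapsto t$ belongs to $\mathcal H_T$, so the laws are equivalent by the Cameron--Martin theorem.
\end{proof}

\begin{remark}\label{rem:lower}
(a) Formula \eqref{eq:closed} follows the idea of eliminating the noise from \cite{CL,C}, and it holds on $\Omega_T$ under (A1)--(A3) alone. If $G$ has two points, it is the two-mode formula of \cite{C}.

(b) Theorem \ref{th:exact} fails for a parameter in a term of order zero. Take the drift $\Delta u+\theta u$ and the noise $\beta(t)+W'(t,x)$, with $W'$ independent of $\beta$. A change of $\theta$ is then a Cameron--Martin shift of $\beta$, so the laws are equivalent whatever the rank of $W'$.
\end{remark}

\section{Examples}\label{sec:examples}

\noindent{\bf Example 1.} \emph{The information bound is attained.}
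Consider the heat equation on $\R^d/\mathbb Z^d$, with the real trigonometric basis $\varphi_j$, $u_0=1$, and
$$W=\sum_j\mu_j\beta_j\varphi_j,\qquad\mu_j=(1+\lambda_j)^{-s/2},\qquad s>d/2+2 .$$
These are positive smooth data. We show that $I_{N,T}/L_N\to1$ in probability. By the time change used for Theorem \ref{th:N}(3), it follows that $\sqrt{L_N}(\widehat\theta_{N,T}-\theta)$ converges in distribution to $\mathcal N(0,1)$, without stopping.

Since $\sigma^2$ is constant, we may take $\kappa=0$. Then $x_j=(h,\varphi_j)/\mu_j$ and $\dot y_j=-\lambda_jx_j+F_j$, where $F_j=(|\nabla h|^2,\varphi_j)/\mu_j$. Let $o_j(t)=\int_0^te^{-\theta\lambda_j(t-t')}d\beta_j(t')$. By \eqref{eq:xy},
\begin{equation}\label{eq:split}
\dot y_j(t)=-\lambda_jo_j(t)+\Big(F_j(t)-\theta\lambda_j\int_0^te^{-\theta\lambda_j(t-t')}F_j(t')\,dt'\Big).
\end{equation}

We first show that the second term is negligible. Write $\mathsf H^r$ for the Sobolev spaces on the torus, and take $r$ slightly larger than $s-d/2$. From
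$$\E|o_j(t)-o_j(t')|^2\le C\min\big(|t-t'|,(1+\lambda_j)^{-1}\big)^{2H}$$
and $\alpha<H$, we see that $o=\sum_j\mu_jo_j\varphi_j$ belongs to $C^\alpha(\mathsf H^r)$ a.s. Also
$$h(t)-o(t)=\theta\int_0^te^{\theta(t-t')\Delta}|\nabla h(t')|^2dt',$$
and $\nabla h\in C^\alpha(L^\infty)$ by the proof of Theorem \ref{th:T}.

Suppose that $h\in L^\infty(\mathsf H^{r'})$ with $r'\ge1$. Since $\mathsf H^{r'-1}\cap L^\infty$ is an algebra, $|\nabla h|^2\in L^\infty(\mathsf H^{r'-1})$. Hence $h-o\in L^\infty(\mathsf H^{r'+1/2})\cap C^\alpha(\mathsf H^{r'})$. Iterating from $r'=1$ gives $h\in C^\alpha(\mathsf H^r)$, and then $|\nabla h|^2\in C^\alpha(\mathsf H^{r-1})$.

Extend $F_j$ by zero outside $[0,T]$. The second term in \eqref{eq:split} is obtained from $F_j$ by the multiplier $i\omega/(i\omega+\theta\lambda_j)$, which has modulus at most one. By \eqref{eq:holder}, the sum over $j\le N$ of its squared norms $|\cdot|_*^2$ is a.s.\ at most
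$$C\|(F_j)_{j\le N}\|_{C^\alpha}^2=O(\lambda_N^{s-r+1})=o(\lambda_N^{1+d/2})=o(L_N).$$

For the first term, let $\lambda=\lambda_j>0$ and write $o_j(t)=\bar o(t)-e^{-\theta\lambda t}\bar o(0)$, with $\bar o$ stationary. By scaling, $\E|\lambda\bar o(0)e^{-\theta\lambda t}1_{t>0}|_*^2$ is a finite constant. The spectral representation of $\bar o$ gives
$$\E|\lambda\bar o1_{[0,T]}|_*^2=\frac{\lambda^2}{4\pi^2}\int_\R\frac{A(\omega)\,d\omega}{\omega^2+\theta^2\lambda^2},\qquad A(\omega)=\int_\R|\widehat{1_{[0,T]}}(\omega')|^2\Big|1+\frac{\omega'}\omega\Big|^{2H-1}d\omega' .$$
The function $A$ is locally integrable, and $A(\omega)\to2\pi T$ as $|\omega|\to\infty$. Indeed, dominated convergence applies on $|\omega'|\le|\omega|/2$, and the rest of the integral is $O(1/|\omega|)$. So the expectation is asymptotic to $T\lambda/(2\theta)$.

Let $I_N'=\sum_{j\le N}\|\lambda_j\int_0^\cdot o_j\,dt\|_T^2$. By \eqref{eq:CM}, we have shown that $\limsup\E I_N'/L_N\le1$ and $\sqrt{I_{N,T}}-\sqrt{I_N'}=o(\sqrt{L_N})$ a.s. By Theorem \ref{th:N}, $\liminf I_N'/L_N\ge1$ a.s. Hence $I_N'/L_N\to1$ in $L^1$, which proves the claim.

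\medskip
\noindent{\bf Example 2.} \emph{Variable coefficients.}
On a torus, let
$$du=(\theta\Delta u+\mathbf a\cdot\nabla u+a_0u)\,dt+u\,dW,$$
where $\mathbf a$ and $a_0$ are bounded measurable functions, $u_0\in C^2$ is positive, and $W$ is any $C^2$-valued fractional Brownian motion of infinite rank. In general the three operators in this equation do not commute. Step 1 of the proof of Theorem \ref{th:T} applies unchanged, and (iii) holds because $\nabla u/u$ is bounded. So $\PP(\Omega_T)=1$. Theorem \ref{th:N} gives an asymptotically normal estimator with rate $N^{-1/2-1/d}$. Its asymptotic variance $1/L_N$ does not depend on $H$, $\mathbf a$, $a_0$, $u_0$ or the covariance of $W$.

Now let $G$ be any bounded open set, and let $\cA_1=\operatorname{div}(\mathbf A\nabla\,\cdot)$ with zero boundary conditions, where $\mathbf A$ is symmetric, bounded, measurable and uniformly elliptic. With $\cA_0=0$ and $\cX=C^1(\overline G)$, conditions (A1) and (A2) are checked as for the Laplacian. By Theorem \ref{th:exact}(1), an exact estimate exists for every initial value for which the noise has infinite rank.

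\end{document}
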